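\documentclass[a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{main}[thm]{Main theorem}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\CC}{\mathbb C}
\newcommand{\NN}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\OO}{\mathcal O}
\newcommand{\JJ}{\mathcal J}
\newcommand{\FF}{\mathcal F}
\newcommand{\smplx}{\lambda_{\mathrm{smplx}}}
\newcommand{\lct}{\mathrm{lct}_0}
\newcommand{\me}{\widetilde\alpha_0}

\title{Sharp Approximation Ratio of the Simplex Upper Bound\\ for Real Log Canonical Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Hirose bounded the real log canonical threshold (RLCT) $\lambda$ of a polynomial from above by a number $\smplx$ computed by linear programming, and showed that nothing is lost for non-negative sum-of-products binomials. This paper asks how much can be lost for a polynomial with $n$ terms. Both numbers are taken at the origin. No non-degeneracy is assumed, and the degree and the number of variables are arbitrary.

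The answer has three parts.

For a general polynomial, the inequalities $k\lambda<\smplx$ and $(m-1)\lambda<1$ force $n\geq\binom{k+m}{m}$. This is sharp for all positive integers $k,m$. When $k\geq2$, equality is possible only for a monomial times the $m$-th power of a polynomial with $k+1$ terms.

For a non-negative polynomial, the supremum of $\smplx/\lambda$ is exactly $\lfloor(\sqrt{8n+1}-1)/2\rfloor$. Without the sign condition the ratio can be $n$.

For a non-negative quadratic polynomial with all coefficients equal to $1$, the worst ratio drops to $(1+o(1))(n/4)^{1/3}$.

The first two parts are proved by counting how many general torus translates of the singular locus can pass through one point.
\end{abstract}

\setcounter{tocdepth}{3}
\tableofcontents

\section{Introduction}
The RLCT governs the asymptotics of the Bayesian free energy and generalization error \cite{Watanabe}. Its exact value usually requires a resolution of singularities, while the simplex upper bound of Hirose \cite{Hirose} requires only a linear program. Hirose sorts polynomials by their number of terms, proves that the bound is exact for non-negative binomials with coefficients $1$, and observes in several statistical models that it drifts away from the RLCT as the model grows. It is natural to ask what happens between these two situations.
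\begin{quote}
\emph{By what factor can the simplex upper bound exceed the RLCT of a non-negative polynomial with $n$ terms?}
\end{quote}
This paper determines the factor for every $n$. It is $1$ for $n\leq2$, $2$ for $3\leq n\leq5$, $3$ for $6\leq n\leq9$, and it goes up by one at each triangular number.

This section fixes the notation, reviews the results on which the paper builds, and describes what is new.

\subsection{RLCT and simplex upper bound}
Let
\[f(w)=\sum_{a\in A}c_aw^a\qquad(\varnothing\neq A\subset\NN_0^d\setminus\{0\},\ c_a\neq0)\]
be a real polynomial. Its number of terms is $n=|A|$, and $\delta=\dim A$ denotes the dimension of its Newton polytope, the convex hull of $A$. Following \cite{Hirose}, $f$ is a \textbf{sum-of-products (sop) polynomial} if every $c_a$ is $1$.

The \textbf{RLCT} at the origin is
\[\lambda=\sup\{\gamma>0\mid |f|^{-\gamma}\text{ is integrable near }0\in\RR^d\}.\]
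Let $\varphi\geq0$ be smooth, with $\varphi(0)>0$ and sufficiently small support. By resolution of singularities, the zeta function $\zeta(z)=\int|f|^z\varphi\,dw$ converges for $\Re z>-\lambda$, continues meromorphically, and has a pole at $-\lambda$ \cite{Atiyah,Watanabe}.

Let $S_{d-1}=\{\alpha\in\RR_{\geq0}^d\mid\sum_h\alpha_h=1\}$. The \textbf{simplex upper bound} is defined by
\begin{equation}\label{eq:smplx}
\frac1{\smplx}=\max_{\alpha\in S_{d-1}}\ \min_{a\in A}\ \langle\alpha,a\rangle .
\end{equation}
The right side is the classical Newton distance \cite{Varchenko}. One always has $\lambda\leq\smplx$. Indeed, for $\alpha$ with positive entries, the box $|w_h|\leq\varepsilon^{\alpha_h}$ has volume $2^d\varepsilon$, and $|f|\leq C\varepsilon^{\min_a\langle\alpha,a\rangle}$ on it. Hirose also allows a large domain of integration and a monomial weight. These are discussed in Section \ref{sec:limits}.

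\subsection{previous studies}
\subsubsection{comparison of RLCT with simplex upper bound}
If $f\geq0$ and $f$ is non-degenerate for its Newton polyhedron, then $\lambda=\smplx$ by Varchenko's theorem \cite{Varchenko}. See \cite{Jaudon} for a recent treatment of the non-degenerate case with signs, and \cite{Paemurru} for degenerate complex plane curves. For degenerate polynomials in any dimension, the closest result is the following.

\begin{thm}[Greenblatt {\cite[Theorem 1.2]{Greenblatt}}]
Suppose that $\nabla f(0)=0$ and that, for every compact face of the Newton polyhedron, the zeros of the face polynomial in $(\RR\setminus\{0\})^d$ have order at most $\mu$. Then $\lambda\geq\min\{\smplx,1/\mu\}$.
\end{thm}

By the lemma of Haj\'os \cite{Hajos}, a polynomial with $n$ terms vanishes to order at most $n-1$ at a point with non-zero coordinates. Hence
\begin{equation}\label{eq:old}
\lambda\geq\min\{\smplx,\,1/(n-1)\}.
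\end{equation}
Extensions of Haj\'os' lemma to intersection multiplicities are studied in \cite{KS,BDF}.

Standard properties of the complex log canonical threshold \cite{Impanga} give another estimate, $\smplx\leq n\lambda$. One degenerates $f$ to each vertex monomial and uses semicontinuity and subadditivity. The linear form $w_1+\cdots+w_n$ attains this factor.

\subsubsection{multiplier ideals and minimal exponents}
The proofs use two complex invariants. Let $\mathfrak a$ be a non-zero ideal on a smooth complex variety $X$, and let $\nu:X'\to X$ be a log resolution with $\mathfrak a\OO_{X'}=\OO_{X'}(-F)$. For rational $\gamma>0$, the \textbf{multiplier ideal} is
\[\JJ(\mathfrak a^\gamma)=\nu_*\OO_{X'}(K_{X'/X}-\lfloor\gamma F\rfloor).\]
It is written $\JJ(\gamma D)$ when $\mathfrak a$ is the ideal of an effective divisor $D$. The complex threshold $\lct(f)$ is the supremum of the $\gamma$ for which $\JJ(f^\gamma)$ is trivial at the origin. A resolution defined over $\RR$ shows that $\lambda\geq\lct(f)$ \cite{SaitoReal}.

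\begin{prp}[{\cite[\S9.3.D, \S9.4.A, Theorem 9.5.35]{Laz}}]\label{prp:multiplier}\leavevmode
\begin{enumerate}
\item If $\phi$ is a local equation of $D$, then $h\in\JJ(\gamma D)$ if and only if $|h|^2|\phi|^{-2\gamma}$ is locally integrable.
\item $R^j\nu_*\OO_{X'}(K_{X'/X}-\lfloor\gamma F\rfloor)=0$ for $j>0$.
\item For a surjective morphism of smooth varieties, multiplier ideals commute with restriction to a general fiber.
\end{enumerate}
\end{prp}

Let $(z+1)\tilde b(z)$ be the local Bernstein--Sato polynomial of $f$ at the origin. Saito's \textbf{minimal exponent} $\me(f)$ is the negative of the largest root of $\tilde b$, and is $\infty$ if $\tilde b=1$ \cite{Saito}.

\begin{prp}[{\cite[Theorem 10.6]{Kollar}, \cite[Proposition 6.6, Corollary D]{MP}}]\label{prp:minexp}
Let $g,g'$ be non-zero complex polynomials that vanish at the origin.
\begin{enumerate}
\item $\lct(g)=\min\{\me(g),1\}$.
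\item If $g+g'\neq0$, then $\me(g+g')\leq\me(g)+\me(g')$.
\item Let $g$ be reduced. Take a log resolution of $\{g=0\}$ which is an isomorphism over $\{g\neq0\}$ and on which the strict transform is smooth. If $g$ and the Jacobian vanish to orders $a_i$ and $b_i$ along the exceptional divisors, then $\me(g)\geq\min_i(b_i+1)/a_i$.
\end{enumerate}
\end{prp}

\subsubsection{novelty and utility of this study}
For non-negative polynomials, the factor $n$ above is lowered to about $\sqrt{2n}$, and the new constant is optimal for each $n$. The linear program therefore confines the RLCT to an explicit interval, with no non-degeneracy check.

For general polynomials, \eqref{eq:old} becomes the case $k=1$ of a two-parameter family of sharp inequalities, and the form of the extremal polynomials is found for $k\geq2$.

Two new ingredients are used. One is an extension of Haj\'os' lemma to several translates (Theorem \ref{thm:count}). The other is a pair of lower bounds for thresholds in terms of such translates (Theorems \ref{thm:lct} and \ref{thm:me}). The toric modification comes from \cite{Varchenko}. The use of an exact complex and local vanishing in Theorem \ref{thm:lct} is modelled on the algebraic proof of Skoda's theorem \cite[\S9.6]{Laz}.

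\section{Proposed criterion and main theorem}
The torus $T=(\CC^*)^d$ acts on $\CC^d$ by coordinatewise multiplication. The word \emph{general} means ``in a non-empty Zariski open set''.

Let $f=\sum_{a\in A}c_aw^a$ be a non-zero complex Laurent polynomial with support $A$. A \textbf{face} of $A$ is the subset $G$ on which some linear function is minimal; $G=A$ is allowed. Put $f_G=\sum_{a\in G}c_aw^a$ and
\[Z_m(f)=\{x\in T\mid f\text{ vanishes to order at least }m\text{ at }x\}.\]

\begin{dfn}[$k$-intersecting set]
A closed subset $Z\subset T$ is \textbf{$k$-intersecting} if $t_1Z\cap\cdots\cap t_kZ\neq\varnothing$ for general $(t_1,\ldots,t_k)\in T^k$. Every $Z$, including the empty set, is $0$-intersecting. The polynomial $f$ is \textbf{$(k,m)$-separated} if there is no face $G$ for which $Z_m(f_G)$ is $k$-intersecting.
\end{dfn}

The tuples with non-empty intersection form a constructible set. So if $Z$ is not $k$-intersecting, the intersection is empty for general tuples. Being $(1,2)$-separated is the usual non-degeneracy on all faces, and the condition weakens as $k$ grows.

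In the main theorems, $f$ is a non-zero real polynomial with $f(0)=0$.

\begin{main}[general polynomial]\label{main:general}
Let $k,m$ be positive integers. Suppose that $k\lambda<\smplx$ and that one of the following holds.
\begin{enumerate}
\item[(a)] $(m-1)\lambda<1$.
\item[(b)] $m=2$, and $f\geq0$ near the origin.
\end{enumerate}
Then $\delta\geq k$ and
\begin{equation}\label{eq:main}
n\geq\binom{k+m}{m}+\delta-k .
\end{equation}
For all $k,m$ and $\delta\geq k$, equality is attained by some $f$ satisfying the hypotheses, and this $f$ is non-negative when $m$ is even.

If $k\geq2$ and $n=\binom{k+m}m$, then $f=c\,w^bp^m$, where $p$ is a real polynomial with $k+1$ terms whose exponents are affinely independent.
\end{main}

Let $\kappa(n)=\lfloor(\sqrt{8n+1}-1)/2\rfloor$, the largest integer $\kappa$ with $\kappa(\kappa+1)/2\leq n$.

\begin{main}[non-negative polynomial]\label{main:nonneg}
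If $f\geq0$ near the origin, then
\[\lambda\leq\smplx\leq\kappa(n)\,\lambda .\]
For no $n$ can $\kappa(n)$ be replaced by a smaller constant.
\end{main}

\begin{main}[quadratic sop polynomial]\label{main:sop}
Let $f$ be a non-negative sop polynomial of degree two, and let $\rho=\smplx/\lambda$. Then $n\geq\rho(2\rho-1)^2$. For each $\rho\in\{1,\frac32,2,\ldots\}$ there is such an $f$ with $n=2\rho^2(2\rho+1)$. Hence the largest ratio with at most $n$ terms is $(1+o(1))(n/4)^{1/3}$.
\end{main}

\section{Proof of main theorem}
We first show that a polynomial with few terms is separated. The general, the non-negative and the quadratic sop case are then treated in turn.

\subsection{number of terms and torus translates}
In this subsection, $f$ is a non-zero complex Laurent polynomial.

\subsubsection{lower bound of number of terms}
Let $X_A\subset\PP^{n-1}$ be the closure of the image of $T$ under $x\mapsto(x^a)_{a\in A}$. It has dimension $\delta$ and is the disjoint union of orbits $O_G$, one for each face $G$ \cite[Chapter 5]{GKZ}. The orbit $O_G$ is the image of the map $T\to\PP^{n-1}$ with coordinates $x^a$ for $a\in G$ and $0$ for $a\notin G$. The open orbit $O_A$ is a torus, and in particular it is affine.

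Fix $m\geq1$. For $t\in T$, define the linear space
\[L(t)=\Bigl\{y\in\PP^{n-1}\Bigm|\sum_{a\in A}c_aP(a)t^{-a}y_a=0\text{ for all polynomials }P\text{ of degree}<m\Bigr\}.\]
The order of vanishing on $T$ can be tested with the operators $w_h\partial_h$. Therefore
\begin{equation}\label{eq:preimage}
tZ_m(f_G)\text{ is the preimage of }L(t)\cap O_G\text{ under }T\to O_G .
\end{equation}

\begin{lmm}\label{lmm:face}
Let $k,m\geq1$. If $Z_m(f)$ is $k$-intersecting, then $Z_m(f_G)$ is $(k-1)$-intersecting for some face $G\neq A$.
\end{lmm}
\begin{proof}
Suppose that there is no such face. By \eqref{eq:preimage}, for general $t_1,\ldots,t_{k-1}$ the projective set
\[X_A\cap L(t_1)\cap\cdots\cap L(t_{k-1})\]
lies in the affine variety $O_A$, so it is finite. A fixed point $y$ lies in $L(t)$ only if $\sum_ac_at^{-a}y_a=0$, which fails for general $t$. Thus $L(t_k)$ misses this finite set for general $t_k$, and $Z_m(f)$ is not $k$-intersecting.
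\end{proof}

\begin{thm}\label{thm:count}
Let $k\geq0$ and $m\geq1$. If $Z_m(f)$ is $k$-intersecting, then $\delta\geq k$ and
\[n-\delta\geq\binom{k+m}m-k.\]
In particular, $n\geq\binom{k+m}m$.
\end{thm}
\begin{proof}
We use induction on $k+m$. For $k=0$ the claim is $n\geq\delta+1$, which is clear.

Let $k\geq1$. Take $G$ as in Lemma \ref{lmm:face}, and a facet $F$ of $A$ containing $G$. By induction $\dim G\geq k-1$, so $\delta\geq k$. Adding one point raises the dimension by at most one, so induction also gives
\begin{equation}\label{eq:onfacet}
|F|-\dim F\geq|G|-\dim G\geq\binom{k-1+m}m-(k-1).
\end{equation}

Next we count the terms outside $F$. Let $F$ be the set where $\langle u,\cdot\rangle$ takes its minimum $\mu_u$ on $A$, and put $D_u=\sum_hu_hw_h\partial_h$. The polynomial
\begin{equation}\label{eq:derivative}
(D_u-\mu_u)f=\sum_{a\in A}c_a(\langle u,a\rangle-\mu_u)w^a
\end{equation}
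has support $A\setminus F\neq\varnothing$, and it vanishes to order at least $m-1$ on $Z_m(f)$. Hence
\begin{equation}\label{eq:offfacet}
|A\setminus F|\geq\binom{k+m-1}{m-1}.
\end{equation}
This is trivial for $m=1$ and is the induction hypothesis for $m\geq2$.

Since $n-\delta=(|F|-\dim F)+|A\setminus F|-1$, the theorem follows from \eqref{eq:onfacet}, \eqref{eq:offfacet} and Pascal's rule.
\end{proof}

For $k=1$ this contains Haj\'os' lemma, and \eqref{eq:derivative} is the differentiation step of its usual proof.

\begin{cor}\label{cor:multiple}
If the Newton polytope of a Laurent polynomial $p$ has dimension $k$, then every non-zero multiple of $p^m$ has at least $\binom{k+m}m$ terms.
\end{cor}
\begin{proof}
Apply \eqref{eq:preimage} to $p$, with vanishing order $1$. Any $k$ hyperplanes $L(t_i)$ have a common point on the $k$-dimensional projective toric variety of $p$. A proper face has dimension less than $k$, so by Theorem \ref{thm:count} this point lies in the open orbit when the $t_i$ are general. Thus $Z_1(p)$ is $k$-intersecting. If $p^m$ divides $f$, then $Z_m(f)\supset Z_1(p)$, and Theorem \ref{thm:count} applies to $f$.
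\end{proof}

\subsubsection{case of equality}
\begin{prp}\label{prp:equality}
Let $k\geq2$ and $m\geq1$. If $Z_m(f)$ is $k$-intersecting and $n=\binom{k+m}m$, then $f=c\,w^bp^m$, where $p$ is irreducible and has $k+1$ terms with affinely independent exponents.
\end{prp}
\begin{proof}
Theorem \ref{thm:count} gives $\delta=k$. After dividing by a monomial and applying an automorphism of $T$, the polynomial $f$ involves only $k$ variables. So we may assume $d=k$.

General translates of subvarieties of $T$ intersect properly \cite{Kleiman}. Hence a component of $Z_m(f)$ of codimension at least two cannot contribute to an intersection of $k$ general translates, and the union of the hypersurface components is already $k$-intersecting. Let $p$ be its reduced equation. Then $p^m$ divides $f$, and the Newton polytope of $p$ has dimension $k$ by Theorem \ref{thm:count}.

The units of the Laurent ring are the single terms. We prove the following claim by induction on $m$: \emph{if a non-zero multiple $f$ of $p^m$ has at most $\binom{k+m}m$ terms, then $p$ is irreducible with $k+1$ terms, and $f/p^m$ is a unit.}

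Let $m=1$. The Newton polytope of $f$ has dimension $k$, so $f$ has exactly $k+1$ terms, with affinely independent exponents. Under a suitable isogeny and translation of $T$, it pulls back to a unit times $1+x_1^N+\cdots+x_k^N$. This polynomial is irreducible because $k\geq2$. Non-units pull back to non-units, so $f$ is irreducible, and the claim follows.

Let $m\geq2$, and let $u$ be an inner normal of a facet of the Newton polytope of $p$. Face polynomials are multiplicative. So by Corollary \ref{cor:multiple}, the face of $A$ minimizing $u$ has at least $\binom{k-1+m}m$ points. Therefore \eqref{eq:derivative} is a non-zero multiple of $p^{m-1}$ with at most $\binom{k+m-1}{m-1}$ terms. By induction, $p$ is irreducible with $k+1$ terms, and
\[(D_u-\mu_u)f=\epsilon_u\,p^{m-1}\]
for a unit $\epsilon_u$.

The Newton polytope of $p$ is thus a simplex. Scale its inner facet normals $u_0,\ldots,u_k$ so that their sum is zero. Adding the $k+1$ identities gives
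\[Cf=(\epsilon_{u_0}+\cdots+\epsilon_{u_k})\,p^{m-1},\qquad C=-\sum_i\mu_{u_i}.\]
For every $a\in A$ we have $C=\sum_i(\langle u_i,a\rangle-\mu_{u_i})$. This is positive because $u_0$ is not constant on $A$. So $f/p^{m-1}$ is a non-zero multiple of $p$ with at most $k+1$ terms, and the case $m=1$ finishes the proof.
\end{proof}

\subsection{case of general polynomial}
From now on, $f$ is a polynomial with $f(0)=0$. Complex coefficients are allowed wherever $\lambda$ does not appear.

\subsubsection{toric modification}\label{sec:toric}
Let $X=\CC^d$ and $I=(w^a\mid a\in A)$. Take the normalized blow-up of $I$, and resolve it torically without changing its smooth locus \cite[Theorem 11.1.9]{CLS}. This gives a projective birational toric morphism $\pi:Y\to X$ such that $Y$ is smooth, $I\OO_Y=\OO_Y(-E)$ for an invariant divisor $E$, and $\pi$ is an isomorphism outside the zero set of $I$.

The toric boundary $B=Y\setminus T$ has one component $B_q$ for each primitive ray generator $q\in\NN_0^d$ of the fan. Put $|q|=\sum_hq_h$. The coefficient of $B_q$ is $|q|-1$ in $K_{Y/X}$, and $e_q=\min_{a\in A}\langle q,a\rangle$ in $E$. By \eqref{eq:smplx},
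\begin{equation}\label{eq:ray}
\smplx\,e_q\leq|q| .
\end{equation}

Write $\pi^*\mathrm{div}(f)=E+H$. Consider a chart $\CC^d\subset Y$ with coordinates $y_1,\ldots,y_d$ and ray generators $q^1,\ldots,q^d$. There $I\OO_Y$ is generated by one monomial $w^{a_0}$ with $a_0\in A$, and $H$ has the equation $\tilde f=f/w^{a_0}$.

Let $O$ be the orbit on which exactly the $y_j$ with $j\in\Lambda$ vanish. The pull-back of $\tilde f|_O$ under the projection $T\to O$ is $w^{-a_0}f_G$, where $G$ is the face minimizing $\sum_{j\in\Lambda}q^j$. In particular, $H$ contains no orbit.

Let $\Sigma_m(f)\subset Y$ be the set of points $y$ at which the restriction of $\tilde f$ to the orbit of $y$ vanishes to order at least $m$. It is closed, since it is cut out by the derivatives of $\tilde f$ of order less than $m$ with respect to the operators $y_j\partial/\partial y_j$. Looking at one orbit at a time, we find that if $f$ is $(k,m)$-separated, then
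\begin{equation}\label{eq:empty}
t_1\Sigma_m(f)\cap\cdots\cap t_k\Sigma_m(f)=\varnothing\quad\text{for general }t\in T^k.
\end{equation}

\subsubsection{RLCT of general polynomial}
\begin{thm}\label{thm:lct}
Let $k,m\geq1$. If $f$ is $(k,m)$-separated, then
\[\lct(f)\geq\min\Bigl\{\frac{\smplx}k,\ \frac1{m-1}\Bigr\},\qquad\text{where }1/0=\infty.\]
\end{thm}
\begin{proof}
Fix a rational $\gamma>0$ with $k\gamma<\smplx$ and $(m-1)\gamma<1$. We show that $\JJ(f^\gamma)$ is trivial at the origin. For $t\in T^k$ and $\sigma\subset\{1,\ldots,k\}$, put
\[f_i(w)=f(t_i^{-1}w),\qquad\mathfrak a_\sigma=I^{k-|\sigma|}\prod_{i\in\sigma}f_i,\qquad D_\sigma=kE+\sum_{i\in\sigma}t_iH .\]
Then $\mathfrak a_\sigma\OO_Y=\OO_Y(-D_\sigma)$. We need the following lemma.

\begin{lmm}\label{lmm:transversal}
For general $t$ and all $i\notin\sigma$, the ideals $\JJ(\gamma D_{\sigma\cup\{i\}})$ and $\JJ(\gamma D_\sigma)$ agree on $Y\setminus t_i\Sigma_m(f)$.
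\end{lmm}
\begin{proof}
On $T^k\times Y$, let $\mathcal H_i$ be the pull-back of $H$ under $(t,y)\mapsto t_i^{-1}y$, and let $\mathcal D_\sigma=k(T^k\times E)+\sum_{j\in\sigma}\mathcal H_j$. By Proposition \ref{prp:multiplier}(3), it is enough to prove
\[\JJ(\gamma\mathcal D_\sigma+\gamma\mathcal H_i)=\JJ(\gamma\mathcal D_\sigma)\]
near each point $(t,y)$ with $t_i^{-1}y\notin\Sigma_m(f)$. The inclusion $\subset$ is clear.

Let $\phi$ be a local equation of $\mathcal H_i$. The orbit map is a submersion onto the orbit. So $\phi$, as a function of $t_i$ alone, has order $r\leq m-1$ at this point. If $r=0$ there is nothing to prove. Otherwise, choose local coordinates on the $i$-th factor so that $\phi$ has order $r$ in one of them, say $\tau$.

By Weierstrass preparation, $\phi$ is a unit times $\prod_{j=1}^r(\tau-\xi_j)$, where the roots $\xi_j$ depend on the remaining variables. On a small disc, H\"older's inequality gives
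\[\int\prod_{j=1}^r|\tau-\xi_j|^{-2\gamma}\,d^2\tau\leq\sup_{\xi\in\CC}\int|\tau-\xi|^{-2r\gamma}\,d^2\tau<\infty,\]
because $r\gamma<1$. This bound is uniform in the remaining variables.

Since $i\notin\sigma$, the divisor $\mathcal D_\sigma$ is pulled back from the product without the $i$-th factor. Hence its local equation and generators of its multiplier ideal can be taken independent of $\tau$. Integrating first in $\tau$ and using Proposition \ref{prp:multiplier}(1), we see that these generators lie in $\JJ(\gamma\mathcal D_\sigma+\gamma\mathcal H_i)$.
\end{proof}

We return to Theorem \ref{thm:lct}. Fix $t$ satisfying both \eqref{eq:empty} and Lemma \ref{lmm:transversal}, and put
\[\FF_\sigma=\JJ(\gamma D_\sigma)\otimes\OO_Y(K_{Y/X}).\]
The inclusions $\FF_\sigma\subset\FF_{\sigma\setminus\{i\}}$, with the usual alternating signs, define a complex
\begin{equation}\label{eq:complex}
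0\to\FF_{\{1,\ldots,k\}}\to\cdots\to\bigoplus_{|\sigma|=2}\FF_\sigma\to\bigoplus_{|\sigma|=1}\FF_\sigma\to\FF_\varnothing\to0 .
\end{equation}
This complex is exact. Indeed, for $y\in Y$ there is an $i$ with $y\notin t_i\Sigma_m(f)$. By the lemma, $\FF_{\sigma\cup\{i\}}\to\FF_\sigma$ is an isomorphism at $y$ whenever $i\notin\sigma$. So the stalk of \eqref{eq:complex} at $y$ is the mapping cone of an isomorphism.

Let $\nu:Y'\to Y$ be a log resolution of $B+\sum_it_iH$, and put
\[\mathcal L_\sigma=\OO_{Y'}(K_{Y'/X}-\lfloor\gamma\nu^*D_\sigma\rfloor).\]
Then $\nu$ is a log resolution of $D_\sigma$, and $\pi\circ\nu$ is one of $\mathfrak a_\sigma$. By the projection formula and Proposition \ref{prp:multiplier}(2), we have $\nu_*\mathcal L_\sigma=\FF_\sigma$, and $\mathcal L_\sigma$ has no higher direct images under $\nu$ or under $\pi\circ\nu$. The Leray spectral sequence gives
\[\pi_*\FF_\sigma=\JJ(\mathfrak a_\sigma^\gamma),\qquad R^j\pi_*\FF_\sigma=0\quad(j>0).\]

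Consequently \eqref{eq:complex} remains exact after applying $\pi_*$. Surjectivity of its last map means that
\[\JJ(I^{k\gamma})=\sum_{i=1}^k\JJ\bigl((I^{k-1}f_i)^\gamma\bigr)\subset\sum_{i=1}^k\JJ(f_i^\gamma).\]
By \eqref{eq:ray}, $k\gamma e_q<|q|$ for all $q$. So $K_{Y/X}-\lfloor k\gamma E\rfloor$ is effective, and the left side is $\OO_X$. Hence some $\JJ(f_i^\gamma)$ is trivial at the origin. Since $t_i$ fixes the origin, the same holds for $\JJ(f^\gamma)$.
\end{proof}

\subsection{case of non-negative polynomial}
Theorem \ref{thm:lct} cannot give a bound above $1$, whereas the RLCT of a non-negative polynomial may be large. We shall add $k$ translates of $f$ and use subadditivity.

The RLCT itself is not subadditive. For $j=1,2$, the polynomial $(w_1^2+\cdots+w_{d-1}^2-jw_d^2)^2$ has RLCT $1/2$, but the sum of the two has RLCT $d/4$. For this reason we pass through the minimal exponent.

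\subsubsection{minimal exponent of separated polynomial}
\begin{thm}\label{thm:me}
Let $k\geq1$. If $f$ is $(k,2)$-separated, then $\me(f)\geq\smplx/k$.
\end{thm}
\begin{proof}
For general $(\beta,t)\in(\CC^*)^k\times T^k$, put
\[g(w)=\sum_{i=1}^k\beta_if(t_i^{-1}w).\]
The polynomial $g$ has support $A$, and none of the partial sums is zero. Each summand has the same minimal exponent as $f$. So $\me(g)\leq k\,\me(f)$ by Proposition \ref{prp:minexp}(2), and it remains to prove $\me(g)\geq\smplx$.

First we show that $Z_2(g_G)=\varnothing$ for every face $G$. Let $U\subset T^k$ be a non-empty open set on which $\bigcap_it_iZ_2(f_G)=\varnothing$. Consider
\[\Phi(\beta,t,x)=\sum_{i=1}^k\beta_if_G(t_i^{-1}x)\quad\text{on }(\CC^*)^k\times U\times T .\]
At each point there is an $i$ with $t_i^{-1}x\notin Z_2(f_G)$. Then the derivative of $\Phi$ in $\beta_i$ or in $t_i$ is non-zero. So the scheme $\Phi^{-1}(0)$ is smooth. By generic smoothness, its fiber over a general $(\beta,t)$ is smooth or empty, which says that $Z_2(g_G)=\varnothing$.

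The morphism $\pi$ of Section \ref{sec:toric} depends only on $A$, so it also serves for $g$. Write $\pi^*\mathrm{div}(g)=E+H'$. We have just shown that $\Sigma_2(g)=\varnothing$. Thus $H'$ is smooth and transversal to all orbits, and $B+H'$ has simple normal crossings.

If $\smplx\leq1$, this log resolution and \eqref{eq:ray} give
\[\me(g)\geq\lct(g)\geq\min\bigl\{1,\ \min_q|q|/e_q\bigr\}\geq\smplx .\]

If $\smplx>1$, then \eqref{eq:ray} shows that $e_q=0$ for every standard basis vector $q$. So $E$ is exceptional, and $\mathrm{div}(g)$ is reduced with smooth strict transform $H'$. Since $g\in I$, the morphism $\pi$ is an isomorphism over $\{g\neq0\}$. Proposition \ref{prp:minexp}(3) and \eqref{eq:ray} give $\me(g)\geq\smplx$.
\end{proof}

\subsubsection{RLCT of non-negative polynomial}
Saito \cite[Theorem 2]{SaitoReal} showed by integration by parts that $-\lambda$ is a root of $(z+1)\tilde b(z)$. The next lemma repeats his argument and removes the factor $z+1$ when $f\geq0$.

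\begin{lmm}\label{lmm:real}
If $f\geq0$ near the origin, then $\lambda\geq\me(f)$.
\end{lmm}
\begin{proof}
Near the origin there is a differential operator $P(z)$, polynomial in $z$, with $(z+1)\tilde b(z)f^z=P(z)f^{z+1}$. Setting $z=-1$ gives $P(-1)1=0$. Hence $P(z)=(z+1)R(z)+\sum_hQ_h\partial_h$ for some operators $R(z)$ and $Q_h$. Dividing by $z+1$, we obtain
\[\tilde b(z)f^z=R(z)f^{z+1}+\sum_hQ_h(f^z\partial_hf).\]
Take $\varphi$ with sufficiently small support. For large $\Re z$, integration by parts gives
\begin{equation}\label{eq:parts}
\tilde b(z)\zeta(z)=\int f^{z+1}R(z)^*\varphi\,dw+\sum_h\int f^z\,\partial_hf\;Q_h^*\varphi\,dw ,
\end{equation}
where $^*$ denotes the formal transpose.

Let $C>0$ bound the Hessian of $f$ near the origin. Since $\nabla f(0)=0$, Taylor's formula gives
\[0\leq f\bigl(w-\nabla f(w)/C\bigr)\leq f(w)-|\nabla f(w)|^2/(2C)\]
for small $w$. This is Glaeser's inequality $|\nabla f|\leq\sqrt{2Cf}$.

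Therefore the right side of \eqref{eq:parts} is holomorphic for $\Re z>-\lambda-\frac12$. As $\zeta$ has a pole at $-\lambda$, we get $\tilde b(-\lambda)=0$.
\end{proof}

\begin{proof}[Proof of Main theorem \ref{main:general}]
The polynomial $f$ is not $(k,m)$-separated. In case (a) this follows from Theorem \ref{thm:lct} and $\lambda\geq\lct(f)$. In case (b) it follows from Theorem \ref{thm:me} and Lemma \ref{lmm:real}.

So $Z_m(f_G)$ is $k$-intersecting for some face $G$. Theorem \ref{thm:count} gives $\delta\geq\dim G\geq k$ and
\[n-\delta\geq|G|-\dim G\geq\binom{k+m}m-k,\]
which is \eqref{eq:main}.

If $k\geq2$ and $n=\binom{k+m}m$, then $G=A$, and Proposition \ref{prp:equality} gives $f=c\,w^bp^m$. Multiply $p$ by a unit so that it is a polynomial divisible by no variable, with one coefficient equal to $1$. Then $b\in\NN_0^d$. Unique factorization shows that $p$ equals its complex conjugate.

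For sharpness, let $N$ be a large even integer, and put
\begin{equation}\label{eq:example}
f=(w_0+\cdots+w_k)^m+v_1^N+\cdots+v_{\delta-k}^N,\qquad\varepsilon=\frac{\delta-k}N .
\end{equation}
Its Newton polytope has dimension $\delta$, equality holds in \eqref{eq:main}, and $\smplx=(k+1)/m+\varepsilon$. In coordinates that include $w_0+\cdots+w_k$, the simplex upper bound is $1/m+\varepsilon$, so $\lambda\leq1/m+\varepsilon$. For small $\varepsilon$, this gives $k\lambda<\smplx$ and $(m-1)\lambda<1$. If $m$ is even, then $f\geq0$.
\end{proof}

\begin{proof}[Proof of Main theorem \ref{main:nonneg}]
Let $\kappa=\kappa(n)$, so that $n<\binom{\kappa+2}2$. Main theorem \ref{main:general}(b) with $k=\kappa$ excludes $\kappa\lambda<\smplx$.

Optimality is clear for $\kappa=1$. For $\kappa\geq2$, take \eqref{eq:example} with $m=2$, $k=\kappa-1$ and $\delta-k=n-\binom{\kappa+1}2$. It is non-negative and has exactly $n$ terms. Its ratio $\smplx/\lambda$ is at least $(\kappa+2\varepsilon)/(1+2\varepsilon)$, which tends to $\kappa$ as $N\to\infty$.
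\end{proof}

\subsection{case of quadratic sop polynomial}
The inequality uses the tensor square argument behind Gerzon's bound for equiangular lines \cite{LS}. The example is the line graph of a complete graph, familiar from the theory of graphs with least eigenvalue $-2$ \cite{CGSS}.

\begin{proof}[Proof of Main theorem \ref{main:sop}]
Since $f\geq0$ and $f(0)=0$, we have $f=w^\top Mw$ with $M$ positive semidefinite. Discard the variables that do not occur. Then the diagonal entries of $M$ are $1$, and the other entries are $0$ or $1/2$. If $r$ is the rank of $M$, then $\lambda=r/2$, $\smplx=d/2$ and $\rho=d/r$.

Write $M$ as the Gram matrix of $x_1,\ldots,x_d\in\RR^r$. The Gram matrix of the symmetric tensors $x_h\otimes x_h$ is $(M_{hh'}^2)=(I_d+M)/2$, which is positive definite. Hence $d\leq r(r+1)/2$, that is, $r\geq2\rho-1$.

The Cauchy--Schwarz inequality for the non-zero eigenvalues gives
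\[\frac{n+d}2=\mathrm{tr}(M^2)\geq\frac{(\mathrm{tr}\,M)^2}r=d\rho .\]
Therefore $n\geq d(2\rho-1)=r\rho(2\rho-1)\geq\rho(2\rho-1)^2$.

Conversely, let $r\geq3$, and take a variable $w_e$ for each edge $e$ of the complete graph on $r$ vertices. Put
\[f=\frac12\sum_{v=1}^r\Bigl(\sum_{e\ni v}w_e\Bigr)^2=\sum_ew_e^2+\sum_{\{e,e'\}\text{ adjacent}}w_ew_{e'} .\]
This is a non-negative sop polynomial with $n=\binom r2+r\binom{r-1}2=r(r-1)^2/2$ terms. The $r$ linear forms are independent: the coefficients of a relation satisfy $\beta_v+\beta_{v'}=0$ for all $v\neq v'$, so they vanish. Hence $\rho=\binom r2/r=(r-1)/2$ and $n=2\rho^2(2\rho+1)$.
\end{proof}

\section{Application and discussion of main theorem}
\subsection{polynomials with few affine relations}
The number $e=n-\delta-1$ is the dimension of the space of affine relations among the exponents. It can be small even when $n$ is large.

\begin{cor}
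If $f\geq0$ near the origin, then $\smplx\leq(1+\kappa(e))\lambda$.
\end{cor}
\begin{proof}
If $k\lambda<\smplx$, then \eqref{eq:main} with $m=2$ gives $e\geq k(k+1)/2$, so $k\leq\kappa(e)$.
\end{proof}

Thus the simplex upper bound is exact for $e=0$, which includes binomials. For $e\leq2$ it is within a factor of two, in any number of variables.

\subsection{rational singularities of sparse hypersurfaces}
\begin{cor}
Let $f$ be a complex polynomial with $n$ terms and $f(0)=0$. Then
\[\me(f)\geq\smplx/\kappa(n).\]
In particular, if $\smplx>\kappa(n)$, then $\{f=0\}$ has at worst a rational singularity at the origin, for every choice of non-zero coefficients.
\end{cor}
\begin{proof}
By Theorem \ref{thm:count}, $f$ is $(\kappa(n),2)$-separated, so Theorem \ref{thm:me} applies. The singularity is rational when $\me(f)>1$ \cite{Saito}.
\end{proof}

\subsection{integral domain and prior distribution}\label{sec:limits}
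The zeta function in \cite{Hirose} is integrated over a large compact set. Suppose that $f$ is quasi-homogeneous with positive weights. By scaling, the RLCT on that set then equals the RLCT at the origin, and the main theorems hold for it unchanged. This covers all the extremal examples above, as well as the polynomial used in \cite{Hirose} for reduced rank regression.

In general the two numbers must be compared at the same point. For odd $n\geq3$, the polynomial $w_1^2(1-w_2)^{n-1}$ has $n$ terms and $\smplx=1/2$ at the origin. Its RLCT on a large set is $1/(n-1)$, because of the zeros on $w_2=1$.

The definition of $\lambda$ also assumes that the prior is positive at the origin. No bound depending only on $n$ holds for arbitrary monomial weights. For $(w_1-w_2)^2$ with weight $|w_1w_2|^{s-1}$ and $s\geq1$, the RLCT is $1/2$, while the weighted simplex upper bound of \cite{Hirose} is $s$.

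\section{Conclusions}
The accuracy of the simplex upper bound at the origin is controlled by the number of terms as follows.
\begin{itemize}
\item A polynomial with $k\lambda<\smplx$ and $(m-1)\lambda<1$ has at least $\binom{k+m}m+\delta-k$ terms, and this is sharp for all $k,m$ and $\delta\geq k$ (Main theorem \ref{main:general}).
\item For non-negative polynomials with $n$ terms, the supremum of $\smplx/\lambda$ is exactly $\kappa(n)\sim\sqrt{2n}$ (Main theorem \ref{main:nonneg}).
\item For non-negative quadratic sop polynomials with at most $n$ terms, the worst ratio is asymptotic to $(n/4)^{1/3}$ (Main theorem \ref{main:sop}). For non-negative sop polynomials of unrestricted degree it lies between this value and $\kappa(n)$. Its order of growth in that subclass is not determined here.
\end{itemize}

\end{document}
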